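# WHEN CROSS-ENTROPY INHERITS THE ASYMPTOTIC OPTIMALITY OF VARIANCE MINIMIZATION: A TRICHOTOMY FOR TWISTED IID INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a rare event of probability $\ell$ determined by $n$ iid inputs from a regular one-parameter exponential family, each twisted with its own parameter. We ask whether the cross-entropy (CE) sampler is asymptotically optimal whenever the variance minimization (VM) sampler is, for all events and in all dimensions. We prove that this holds if and only if the cumulant function of one input is doubling, has comparable growth on its two sides, and is uniformly convex. Under doubling alone, an explicit defensive version of CE has the same property. In both cases the parameters may be estimated from $M\gg n/\log(1/\ell)$ independent draws from the zero-variance distribution. Without doubling, as for exponential and Poisson inputs, defensive CE still succeeds when $n=O(\log(1/\ell))$. Beyond that dimension, no procedure using $\ell^{-o(1)}$ such draws and evaluations of the event succeeds on all events. For normal inputs we find the sharp inequality between the CE and VM second moments.

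Keywords: cross-entropy, variance minimization, importance sampling, rare-event simulation, logarithmic efficiency, likelihood ratio degeneracy.

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10

## 1. Introduction

The variance minimization (VM) method selects the importance density of least variance from a parametric family. The cross-entropy (CE) method [20] replaces this hard optimization problem by moment matching. The basic question about CE is whether anything is lost in the exchange. Chan, Glynn and Kroese [9] found that the two methods prescribe asymptotically the same parameter for sums of exponential, Pareto and Weibull random variables. They asked under what conditions the methods agree, and what is lost when the CE parameter has to be estimated.

This article answers both questions at the level of asymptotic optimality, for iid inputs that each receive their own exponential twist. The event and the dimension are arbitrary, and no large deviation principle is assumed. We say that a method *inherits optimality* if it is asymptotically optimal whenever VM is. Whether this happens is decided by the cumulant function $\psi$ of a single centred input. The input law is *doubling* if $\psi(2\theta)\le C\psi(\theta)$. It is *uniformly convex* if, in addition, $\psi(-\theta)\le C\psi(\theta)$ and $\psi'(\lambda\theta)/\psi'(\theta)$ stays away from 1 for each $\lambda>1$. With $n$ inputs and an event of probability $\ell$, there are three cases.

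| Input law | Examples | Result |
|---|---|---|
| Uniformly convex | normal; density $\propto \exp(-\lvert x\rvert^\beta)$, $\beta>1$ | CE inherits optimality. It does so for no other laws (Theorem 4.1). |
| Doubling, not uniformly convex | Bernoulli; every bounded law | A defensive version of CE inherits optimality (Theorem 5.1). |
| Not doubling | exponential, gamma, Poisson | Defensive CE inherits optimality if $n=O(\log(1/\ell))$ (Theorem 5.1). Beyond that, no procedure with $\ell^{-o(1)}$ samples and queries does (Theorem 6.1). |

The positive results remain true if the CE parameters are estimated from $M\gg n/\log(1/\ell)$ independent draws from the zero-variance distribution. Thus, for a given input law, either conditional means suffice to match VM on every event, or no method with a subexponential budget can do so.

Section 2 sets up the problem and reviews earlier work. Section 3 shows that CE can fail for a sum of two Pareto random variables. Sections 4, 5 and 6 treat the three cases in turn. Section 7 gives the sharp inequality for normal inputs.

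## 2. Exponential Twisting via the VM and CE Methods

Throughout, $P$ is a fixed non-degenerate law on $\mathbb R$ with cumulant function $\psi(\theta)=\log\int \mathrm e^{\theta x}P(\mathrm dx)$. We assume that $\Theta=\{\psi<\infty\}$ is open. Without loss of generality $P$ has mean zero. The twisted law $P_\theta$ has density $p_\theta(x)=\mathrm e^{\theta x-\psi(\theta)}$ with respect to $P$. Put

$$
I(x)=\sup_\theta\{\theta x-\psi(\theta)\},\qquad d(x,s)=I(x)-sx+\psi(s).
$$

We recall some standard facts [3]. The map $\psi'$ is a homeomorphism from $\Theta$ onto the interior $\mathcal M$ of the convex hull of the support of $P$. We have $I(m)<\infty$ exactly when $m\in\mathcal M$ or $m$ is an endpoint of $\mathcal M$ carrying an atom. For such $m$, let $P^{[m]}$ be the twisted law with mean $m$, or the point mass at $m$ in the endpoint case. Then $d(m,s)$ is the Kullback–Leibler divergence $\mathcal D(P^{[m]}\|P_s)$.

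We use Chernoff's bound and Cramér's theorem [12] in the following forms. If $\bar X_k$ is the average of $k$ independent variables with law $P_s$, then

$$
\mathbb P\big(k\,d(\bar X_k,s)>u\big)\le 2\mathrm e^{-u},\qquad u\ge0. \tag{1}
$$

If $s=0$ and $0\le y\in\mathcal M$, then $\mathbb P(\bar X_k\ge y)\le \mathrm e^{-kI(y)}$, and $\mathbb P(y<\bar X_k<y+\delta)=\mathrm e^{-kI(y)+o(k)}$ for every $\delta>0$.

Let $\mathbf X=(X_1,\dots,X_n)$ have law $\mathbb P=P^{\otimes n}$. For vector arguments, $\psi$, $I$ and $d$ denote sums over the coordinates, and $p_{\mathbf s}(\mathbf x)=\prod_i p_{s_i}(x_i)$. For a Borel set $A\subset\mathbb R^n$ write

$$
\ell=\mathbb P(A)\in(0,1),\qquad L=\log(1/\ell),\qquad \mathbb P^*=\mathbb P(\,\cdot\mid A).
$$

The law $\mathbb P^*$ is the zero-variance distribution. A *sampler* is a law $Q$ on $\mathbb R^n$. If $q$ is the density of its absolutely continuous part with respect to $\mathbb P$, set

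$$
V(Q)=\mathbb E[\mathbf 1_A/q],\qquad R(Q)=\log\big(V(Q)/\ell^2\big)\in[0,\infty].
$$

When $q>0$ on $A$, $V(Q)$ is the second moment of the importance sampling estimator. We write $V(\mathbf s)$ and $R(\mathbf s)$ when $q=p_{\mathbf s}$, so that $R(\mathbf 0)=L$. The VM value is $R_{\rm vm}=\inf_{\mathbf s\in\Theta^n}R(\mathbf s)$.

The CE sampler is $\bigotimes_iP^{[m_i]}$, where $\mathbf m=\mathbb E[\mathbf X\mid A]$, and we denote its value of $R$ by $R_{\rm ce}$. The improved CE method of [10] replaces $\mathbf m$ by the average $\widehat{\mathbf m}$ of $M$ draws from $\mathbb P^*$. We always take these draws to be independent.

A *sequence of rare events* is any sequence of pairs $(n,A)$ with $L\to\infty$. Samplers for such a sequence are *asymptotically optimal* if $R(Q)/L\to0$, which is the usual condition $\log V(Q)/\log\ell\to2$. For a randomly chosen sampler, convergence is in probability. A method *inherits optimality* on a class of sequences if it is asymptotically optimal for each sequence in the class with $R_{\rm vm}/L\to0$.

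The relevant conditions on $P$ are the following, in which $\theta$ ranges over $\Theta\cap(0,\infty)$:

- **(C1)** $\sup_\theta\psi(2\theta)/\psi(\theta)<\infty$;
- **(C2)** $\sup_\theta\psi(-\theta)/\psi(\theta)<\infty$;
- **(C3)** $\inf_\theta\psi'(\theta)/\psi'(\theta/\lambda)>1$ for every $\lambda>1$.

We call $P$ *doubling* if (C1) holds for both $X_1$ and $-X_1$. We call it *uniformly convex on the right* if (C1)–(C3) hold for $X_1$, and *uniformly convex* if they hold for both $X_1$ and $-X_1$. Each of these three properties forces $\Theta=\mathbb R$. The name is borrowed from the corresponding criterion for Orlicz spaces [16].

For example, suppose that $-\log\mathbb P(X_1>x)\sim ax^\beta$ with $\beta>1$. Then $\psi(\theta)\sim a'\theta^{\beta/(\beta-1)}$ by Kasahara's Tauberian theorem [7, Section 4.12]. By convexity this relation may be differentiated, so (C1) and (C3) hold. Condition (C2) holds too if the left tail has the same form or is bounded. For a bounded law, $\psi$ is asymptotically linear on each side, so $P$ is doubling but (C3) fails. Gamma laws are not doubling because $\Theta\ne\mathbb R$, and Poisson laws are not doubling because $\psi$ grows exponentially.

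Earlier efficiency results for CE concern particular models, notably sums [1, 8, 9] and Markov chains whose parametric family contains the zero-variance distribution [18]. Efficiency of a given sampler under a large deviation principle is treated in [21, 14]. Glasserman and Wang [13] showed that an unlikely route to the event can dominate the variance of a natural twist. Our counterexamples use their mechanism, with the added requirement that some other twist be efficient.

A different line of work measures the cost of importance sampling by consistency rather than variance [2, 4, 11]. By [4, Lemma 3], a diverging sample size whose logarithm dominates $\mathcal D(\mathbb P^*\|Q)$ is enough for consistency. The proof below shows that this divergence is at most $R_{\rm vm}$ for the CE sampler. Our negative results therefore concern variance, and not consistency.

We begin by observing that closeness of the CE and VM *parameters* needs no condition on $P$.

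**Lemma 2.1.** *For every $\mathbf s\in\Theta^n$,*

$$
d(\mathbf m,\mathbf s)\le R(\mathbf s),\qquad \mathbb E\,d(\widehat{\mathbf m},\mathbf s)\le 2R(\mathbf s)+3n/M .
$$

*In addition, $L-R_{\rm vm}\le I(\mathbf m)\le L$ and $\mathbb E\,I(\widehat{\mathbf m})\le 2L+3n/M$.*

*Proof.* Let

$$
K(\mathbf s)=\mathbb E^*\log\frac1{\ell\,p_{\mathbf s}}=L-\mathbf s\cdot\mathbf m+\psi(\mathbf s)
$$

be the divergence of $\mathbb P^*$ from the twisted law. By Jensen's inequality, $0\le K(\mathbf s)\le R(\mathbf s)$. Moreover $\inf K=L-I(\mathbf m)$ and $d(\mathbf m,\mathbf s)=K(\mathbf s)-\inf K$. This proves the claims about $\mathbf m$.

If the $M$ draws came from $p_{\mathbf s}$, then (1) and independence of the coordinates would give $\mathbb E\exp\{Md(\widehat{\mathbf m},\mathbf s)/2\}\le3^n$. The entropy inequality $\int\phi\,\mathrm d\mu\le\mathcal D(\mu\|\nu)+\log\int \mathrm e^\phi\,\mathrm d\nu$ then gives, for draws from $\mathbb P^*$,

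$$
\tfrac M2\,\mathbb E\,d(\widehat{\mathbf m},\mathbf s)\le MK(\mathbf s)+n\log3 .
$$

The last claim is the case $\mathbf s=\mathbf 0$. □

Hence $d(\mathbf m,\mathbf s)/d(\mathbf m,\mathbf 0)\to0$ for every asymptotically optimal twist $\mathbf s$. On the Kullback–Leibler scale, the parameters agree whenever VM is asymptotically optimal. The variances need not.

## 3. Sum of Two Pareto Random Variables

The Pareto and Weibull families of [9] are twists of the exponential distribution, after the changes of variable $x\mapsto\log(1+x)$ and $x\mapsto x^\beta$. In the Pareto case, the agreement found there for identical summands is lost when the indices differ.

**Proposition 3.1.** *Let $Y_1,Y_2$ be independent with $\mathbb P(Y_i>y)=(1+y)^{-\alpha_i}$, where $\alpha_1<\alpha_2<2\alpha_1$. Estimate the probability of $A=\{Y_1+Y_2>\gamma\}$ by changing the two indices separately. Then, as $\gamma\to\infty$,*

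$$
R_{\rm vm}/L\to0,\qquad \liminf R_{\rm ce}/L\ge2-\alpha_2/\alpha_1>0 .
$$

*Proof.* The variables $E_i=\alpha_i\log(1+Y_i)$ are standard exponential. Sampling them with means $v_i$ gives the likelihood ratio $\prod_iv_i\mathrm e^{-(1-1/v_i)E_i}$. We have $\ell\sim\gamma^{-\alpha_1}$, and $E_1+E_2\ge\alpha_1\log\gamma$ on $A$. With $v_1=v_2=\log\gamma$, the likelihood ratio is therefore $O(\ell\log^2\gamma)$ on $A$. This proves the first claim.

CE takes $v_i=\mathbb E[E_i\mid A]\ge1$. Since $\mathbb P(A\mid Y_2=y)/\ell\to1$ for each $y$, the law of $E_2$ given $A$ converges to its unconditional law. Also

$$
\mathbb E[E_2^2;A]\le2\,\mathbb P(Y_1>\gamma/2)+\mathbb E[E_2^2;Y_2>\gamma/2]=O(\ell).
$$

Thus $v_2\to1$. Direct integration now shows that the set $\{E_1\le1,\ Y_2>\gamma\}$ contributes at least $\gamma^{-\alpha_2+o(1)}$ to the second moment. □

In effect CE twists only the dominant summand, a strategy studied in [6]. The other summand has a negligible effect on $\ell$ but controls the variance.

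## 4. Uniformly Convex Inputs

We first reduce the comparison of two product samplers to a one-dimensional quantity that does not involve the event. For a positive density $q$ with respect to $P$, $s\in\Theta$ and $0<\eta\le1/2$, define

$$
G_\eta(q,s)=\eta\log\int (p_s/q)^{1/\eta-1}\,q^{-1}\,\mathrm dP .
$$

**Lemma 4.1.** *If $Q$ has density $q(\mathbf x)=\prod_iq_i(x_i)>0$, then for every $\mathbf s\in\Theta^n$,*

$$
R(Q)\le R(\mathbf s)+2\eta L+\sum_{i=1}^nG_\eta(q_i,s_i).
$$

*Proof.* Write $\mathbf 1_A/q=(\mathbf 1_A/p_{\mathbf s})^{1-\eta}\,(p_{\mathbf s}^{1-\eta}/q)$. Hölder's inequality and independence give

$$
\log V(Q)\le(1-\eta)\log V(\mathbf s)+\sum_iG_\eta(q_i,s_i).
$$

Add $2L$ to both sides and use $R(\mathbf s)\ge0$. □

From now on, $C$ and $c$ denote positive constants that depend only on $P$ and on any subscripts. They may change from line to line.

**Lemma 4.2.** *Suppose that one of the following holds:*

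1. *$P$ is uniformly convex and $t,s\in\mathbb R$;*
2. *$P$ is uniformly convex on the right and $t,s\ge0$;*
3. *$P$ is doubling, $|t|\le1$ and $s\in\mathbb R$.*

*Then, with $m=\psi'(t)$,*

$$
G_\eta(p_t,s)\le C\eta\,I(m)+C_\eta\,d(m,s).
$$

*Proof.* In each setting, for every $\lambda>1$ and all admissible $s$ and $t\ne0$,

$$
\max_{|u|\le\lambda|t|}\psi(u)\le C_\lambda\psi(t),\qquad \psi(\lambda s)\le C_\lambda\psi(s), \tag{2}
$$

$$
\frac{\psi'(\lambda t)}{\psi'(t)}\ge1+c_\lambda,\qquad\frac{\psi'(t)}{\psi'(t/\lambda)}\ge1+c_\lambda . \tag{3}
$$

In the first two settings these follow from (C1)–(C3). In the third, the bound involving $s$ follows from doubling. The bounds involving $t$ follow from compactness, the strict monotonicity of $\psi'$, and the relation $\psi'(u)\sim\psi''(0)u$ at zero.

We have $d(m,s)=\int_t^s(\psi'(u)-\psi'(t))\,\mathrm du$. Keeping only those $u$ with $\eta|t|/2\le|u-t|\le\eta|t|$ and using (3), we obtain

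$$
\psi(t)\le tm\le C_\eta\,d(m,s)\qquad\text{if }|s-t|\ge\eta|t|. \tag{4}
$$

Taking $s=0$ and $\eta=1/2$ shows that $\psi(t)\le tm\le CI(m)$.

A direct calculation gives

$$
G:=G_\eta(p_t,s)=\psi(t)-(1-\eta)\psi(s)+\eta\psi(w),\qquad w=\frac{(1-\eta)s-t}{\eta}.
$$

We distinguish three cases.

*Case 1: $|s-t|\le\eta|t|$.* Then $|w|\le2|t|$, and convexity gives $\psi(s)\ge\psi(t)-\eta tm$. By (2),

$$
G\le\eta\{\psi(t)+tm+\psi(w)\}\le C\eta I(m).
$$

*Case 2: $|s-t|>\eta|t|$ and $|s|\le4|t|$.* Then $|w|\le5|t|/\eta$. By (2) and (4), $G\le C_\eta\psi(t)\le C_\eta d(m,s)$.

*Case 3: $|s|>4|t|$.* Then $w$ has the sign of $s$ and $|w|\le2|s|/\eta$. Hence $G\le\psi(t)+C_\eta\psi(s)$. In view of (4), it remains to show that $d(m,s)\ge c\psi(s)$. If $st\le0$, then $d(m,s)=I(m)-sm+\psi(s)\ge\psi(s)$. If $st>0$, then (3) gives $|\psi'(u)-\psi'(t)|\ge c|\psi'(u)|$ for $u$ between $2t$ and $s$. Therefore

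$$
d(m,s)\ge c\{\psi(s)-\psi(2t)\}\ge c\,\psi(s)/2 ,
$$

because $\psi(2t)\le\psi(s/2)\le\psi(s)/2$. □

For the converse we use events defined by averages of blocks of inputs. Define

$$
\chi(y,\theta)=d(y,\theta)-2I(y)\quad(0\le y\in\mathcal M),\qquad \chi(-\infty,\theta)=\psi(\theta)+\psi(-\theta).
$$

In both cases $\chi(y,\theta)\ge-2I(y^+)$, where $y^+=\max(y,0)$. For a block of $k$ inputs with average $\bar X_k$ and common twist $\theta$, the second moment on $\{\bar X_k\ge y\}$ is

$$
V_k(y,\theta)=\mathbb E\big[\mathbf 1\{\bar X_k\ge y\}\,\mathrm e^{k\psi(\theta)-k\theta\bar X_k}\big].
$$

If $0\le\theta\in\Theta$ and $\theta_k\to\theta$, then

$$
V_k(y,\theta)\le \mathrm e^{k\chi(y,\theta)},\qquad\liminf_{k\to\infty}k^{-1}\log V_k(y,\theta_k)\ge\chi(y,\theta). \tag{5}
$$

For finite $y$, the upper bound is Chernoff's. The lower bound follows by restricting to $y<\bar X_k<y+\delta$ and letting $\delta\downarrow0$. For $y=-\infty$ the upper bound is an equality, and the lower bound follows from the lower semicontinuity of $\psi$.

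**Lemma 4.3.** *Suppose that $P$ is not uniformly convex on the right. Then there is a constant $\kappa$ with the following property. For every $\varepsilon\in(0,1/4]$ there exist $t,s\in\Theta\cap[0,\infty)$, $y\in\{-\infty\}\cup(\mathcal M\cap[0,\infty))$ and $\Gamma\in(0,\infty)$ such that $\chi(y,s)<\infty$ and, with $m=\psi'(t)$,*

$$
\chi(y,t)-\chi(y,s)\ge\Gamma,\qquad d(m,s)\le2\varepsilon\Gamma,\qquad I(m)+I(y^+)\le\kappa\Gamma .
$$

*Proof.* Suppose first that (C1) fails. Choose $0<s\in\Theta$ with $\psi(2s)>2\psi(s)/\varepsilon$. Since $\psi(2s)=\sup_{y\in\mathcal M}\{2sy-I(y)\}$, there exists $0<y\in\mathcal M$ with

$$
\psi(s)\le\varepsilon sy,\qquad I(y)\le2sy . \tag{6}
$$

Take $t=0$ and $\Gamma=sy/2$. Then $\chi(y,0)-\chi(y,s)=sy-\psi(s)\ge\Gamma$. Also $d(0,s)=\psi(s)\le2\varepsilon\Gamma$ and $I(y)\le4\Gamma$.

Suppose next that (C1) holds and (C2) fails. Choose $t>0$ with $\psi(-t)\ge\psi(2t)/\varepsilon$. Take $s=0$, $y=-\infty$ and $\Gamma=\psi(2t)/\varepsilon$. Then $\chi(y,t)\ge\Gamma$ and $\chi(y,0)=0$. Also $d(m,0)=I(m)\le tm\le\psi(2t)=\varepsilon\Gamma$.

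Finally, suppose that (C1) holds and (C3) fails for some $\lambda$. Choose $s>0$ with $\psi'(\lambda s)\le(1+\varepsilon)\psi'(s)$. Take $t=\lambda s$, $y=0$ and $\Gamma=(t-s)\psi'(s)$. Then $\chi(0,t)-\chi(0,s)=\psi(t)-\psi(s)\ge\Gamma$. Also

$$
d(m,s)\le(t-s)(\psi'(t)-\psi'(s))\le\varepsilon\Gamma,\qquad I(m)\le tm\le\frac{2\lambda}{\lambda-1}\Gamma .\qquad\square
$$

An event is *increasing* if its indicator is nondecreasing in every coordinate.

**Theorem 4.1.**

*(a) CE inherits optimality on all sequences of rare events if and only if $P$ is uniformly convex.*

*(b) CE inherits optimality on all sequences of increasing rare events if and only if $P$ is uniformly convex on the right.*

*(c) If $P$ is uniformly convex, then CE based on $\widehat{\mathbf m}$ inherits optimality on all sequences of rare events, provided that $ML/n\to\infty$.*

*Proof. Sufficiency.* Let $P$ be uniformly convex. Then $\mathcal M=\mathbb R$ by (C3). By Lemmas 4.1 and 4.2, the twisted sampler $Q$ with any mean vector $\mathbf x$ satisfies

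$$
R(Q)\le R(\mathbf s)+2\eta L+C\eta I(\mathbf x)+C_\eta d(\mathbf x,\mathbf s) \tag{7}
$$

for all $\mathbf s$. Taking $\mathbf x=\mathbf m$ and applying Lemma 2.1 yields

$$
R_{\rm ce}\le C\eta L+C_\eta R_{\rm vm}, \tag{8}
$$

with constants that depend on neither $n$ nor $A$. Taking $\mathbf x=\widehat{\mathbf m}$ yields

$$
\mathbb E\,R(Q)\le C\eta L+C_\eta(R_{\rm vm}+n/M).
$$

Divide by $L$, pass to the limit along the sequence, and let $\eta\downarrow0$. This proves (c) and the sufficiency in (a).

For (b), let $A$ be increasing. We use Chebyshev's association inequality: nondecreasing functions of one random variable are nonnegatively correlated. It gives $m_i\ge0$, so the CE twists are nonnegative. They are finite because $\psi'(\theta)\to\infty$ as $\theta\to\infty$.

Now suppose that a twist $\mathbf s$ has $s_i<0$. The function $\phi(x)=\mathbb E[\mathbf 1_A\prod_{j\ne i}p_{s_j}^{-1}\mid X_i=x]$ is nondecreasing, and so is $1/p_{s_i}$. Hence

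$$
V(\mathbf s)\ge\mathbb E\,\phi(X_i)\;\mathbb E[1/p_{s_i}(X_i)]\ge\mathbb E\,\phi(X_i).
$$

The right side is the second moment with $s_i$ replaced by zero. So $R_{\rm vm}$ is an infimum over nonnegative twists, and (8) follows from the second setting of Lemma 4.2.

*Necessity.* By reflection it is enough to treat (b). Suppose that $P$ is not uniformly convex on the right. Fix $\varepsilon$ and take $t,s,y,m,\Gamma$ from Lemma 4.3. Fix also $0<\tau\in\Theta$ and put $\mu=\psi'(\tau)$. Define $a_2$, $\Lambda$ and $a_3$ by

$$
a_2I(\mu)=2I(y^+)+\Gamma,\qquad\Lambda=I(m)+a_2I(\mu),\qquad a_3I(\mu)=\chi(y,s)+a_2\psi(\tau)+2\Lambda .
$$

Then $\Gamma\le\Lambda\le(2\kappa+1)\Gamma$. Since $\chi(y,s)\ge-2I(y^+)$, we also have $a_3I(\mu)\ge\Lambda+\Gamma$.

Take three blocks of $N$, $\lceil a_2N\rceil$ and $\lceil a_3N\rceil$ inputs, with averages $Z_1,Z_2,Z_3$. Consider the increasing event $A=A_0\cup A_1$, where

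$$
A_0=\{Z_1\ge m,\ Z_2\ge\mu\},\qquad A_1=\{Z_1\ge y,\ Z_2\ge0,\ Z_3\ge\mu\}.
$$

As $N\to\infty$, we have $\mathbb P(A_0)=\mathrm e^{-N\Lambda+o(N)}$ and $\mathbb P(A_1)\le \mathrm e^{-N(\Lambda+\Gamma)}$. Thus $L\sim N\Lambda$.

Twist the three blocks by $s$, $\tau$ and $0$. By (5), $A_0$ contributes at most $\exp\{N(d(m,s)-2\Lambda)\}$ to the second moment. By the choice of $a_3$, $A_1$ contributes at most $\exp\{-2N\Lambda+O(1)\}$. Hence

$$
\limsup_{N\to\infty}R_{\rm vm}/L\le d(m,s)/\Lambda\le2\varepsilon .
$$

Given $A$, the vector $(Z_1,Z_2,Z_3)$ tends to $(m,\mu,0)$ in probability, because $\mathbb P(A_1)=o(\mathbb P(A_0))$ and $I$ is strictly increasing on $\mathcal M\cap[0,\infty)$. The conditional means converge as well. Indeed, Chernoff's bound and $L=O(N)$ give $\mathbb P(|Z_j|>u\mid A)\le \mathrm e^{-c'Nu}$ for $u\ge u_0$, with $c'>0$ and $u_0$ independent of $N$.

By symmetry the CE twist is constant on each block, and so its three values converge to $t$, $\tau$ and $0$. Applying the lower bound in (5) on $A_1$, we obtain

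$$
\liminf_{N\to\infty}\frac{R_{\rm ce}}L\ge\frac{2\Lambda+\chi(y,t)+a_2\psi(\tau)-a_3I(\mu)}{\Lambda}\ge\frac\Gamma\Lambda\ge\frac1{2\kappa+1}.
$$

This bound does not depend on $\varepsilon$. Let $\varepsilon\downarrow0$, choosing $N$ large enough for each $\varepsilon$. The result is a sequence of increasing events for which VM is asymptotically optimal and CE is not. □

For uniformly convex $P$, the bound (8) also holds when both methods are confined to a linear subspace of twists. This covers tied parameters, as in [9], and the screening families of [19]. To see this, let $\mathbf t$ minimize $K$ over the subspace and put $\mathbf x=\nabla\psi(\mathbf t)$. Then $\mathbf x-\mathbf m$ is orthogonal to the subspace. Hence $d(\mathbf x,\mathbf s)=K(\mathbf s)-K(\mathbf t)\le R(\mathbf s)$ for every $\mathbf s$ in it, including $\mathbf s=\mathbf 0$, and (7) applies.

## 5. Doubling Inputs

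We now modify the CE sampler, still using only the conditional means. Define a density with respect to $P$ by

$$
h(x)=\frac1{c_h}\,\frac{\mathrm e^{I(x)}}{(1+I(x))^2}.
$$

The derivative of $\mathrm e^u/(1+u)^2$ is at most the function itself. So (1), with $k=1$ and $s=0$, gives $c_h\le1+2\int_0^\infty(1+u)^{-2}\mathrm du=3$. Since $\mathrm e^u/(1+u)^2\ge \mathrm e/4$ and $p_s\le \mathrm e^{I}$,

$$
h\ge1/5,\qquad p_s/h\le3(1+I)^2\quad\text{for all }s\in\Theta . \tag{9}
$$

By (1), $I(X_1)$ has finite moments of all orders.

Given a mean vector $\mathbf x$ and a set $\mathcal B$ of coordinates, let $Q^\delta$ be the product sampler whose $i$th factor is

$$
(1-\delta)P^{[x_i]}+\delta\,hP\quad\text{if }i\in\mathcal B,\qquad P^{[x_i]}\quad\text{if }i\notin\mathcal B .
$$

The *defensive CE sampler* is $Q_{\rm def}=\sum_{j\ge1}2^{-j}Q^{2^{-j}}$, with $\mathbf x=\mathbf m$ or $\mathbf x=\widehat{\mathbf m}$. Randomizing $\delta$ in this way removes the need to tune it.

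Defensive mixtures are due to Hesterberg [15], and Beh and Morio [5] apply them coordinate by coordinate. Both mix with the nominal law. We mix instead with $h$, a penalized form of Shtarkov's normalized maximum likelihood density [22], because it nearly dominates every twist. The set $\mathcal B$ plays the role of the bottleneck parameters in [19].

**Lemma 5.1.** *Let $P$ be any input law. Let $0<\delta\le1/2$ and $I(m)<\infty$, and let $q$ be the density of $(1-\delta)P^{[m]}+\delta\,hP$. Then for every $s\in\Theta$,*

$$
G_\delta(q,s)\le\delta\log(40/\delta)+C_\delta\,d(m,s).
$$

*Proof.* Put $k=1/\delta-1\ge1$ and $d=d(m,s)$. Let $p^{[m]}$ be the density of $P^{[m]}$, and let $F=\{p_s>(1+\delta)p^{[m]}\}$. By (9), $1/q\le5/\delta$ and $p_s/q\le W:=3(1+I)^2/\delta$.

Outside $F$ we have $p_s/q\le(1+\delta)/(1-\delta)=1+2/k$. Hence

$$
\int_{F^c}(p_s/q)^kq^{-1}\,\mathrm dP\le5\mathrm e^2/\delta .
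$$

Next, Pinsker's inequality gives

$$
\frac{\delta}{1+\delta}P_s(F)\le P_s(F)-P^{[m]}(F)\le\sqrt{d/2}.
$$

By the Cauchy–Schwarz inequality,

$$
\int_F(p_s/q)^kq^{-1}\,\mathrm dP\le(5/\delta)^{3/2}\int_Fp_s^{1/2}\,W^{k-1/2}\,\mathrm dP\le C_\delta P_s(F)^{1/2}\le C_\delta d^{1/4}.
$$

Since $u\le1+u^4$ for $u\ge0$, the whole integral is at most $40/\delta+C_\delta d$. Taking logarithms completes the proof. □

**Theorem 5.1.** *Let the defensive CE sampler be based either on $\mathbf m$, or on $\widehat{\mathbf m}$ with $ML/n\to\infty$.*

*(a) If $P$ is doubling and $\mathcal B=\{i:x_i\notin[\psi'(-1),\psi'(1)]\}$, then it inherits optimality on all sequences of rare events.*

*(b) For any input law, if $\mathcal B=\{1,\dots,n\}$, then it inherits optimality on all sequences of rare events with $n=O(L)$.*

*Proof.* Fix $\delta=2^{-j}$. Since $Q_{\rm def}\ge\delta Q^\delta$, we have $R(Q_{\rm def})\le R(Q^\delta)+\log(1/\delta)$. Apply Lemma 4.1 to $Q^\delta$ with $\eta=\delta$. Use Lemma 5.1 for $i\in\mathcal B$, and the third setting of Lemma 4.2 for $i\notin\mathcal B$. This gives, for every $\mathbf s$,

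$$
R(Q_{\rm def})\le\log\frac1\delta+R(\mathbf s)+2\delta L+C\delta I(\mathbf x)+|\mathcal B|\,\delta\log\frac{40}\delta+C_\delta\,d(\mathbf x,\mathbf s).
$$

In case (a), each $i\in\mathcal B$ has $I(x_i)\ge\min_\pm I(\psi'(\pm1))>0$, so $|\mathcal B|\le CI(\mathbf x)$. In case (b), $|\mathcal B|=O(L)$.

Choose $\mathbf s$ with $R(\mathbf s)=o(L)$. By Lemma 2.1, $\limsup\mathbb E\,R(Q_{\rm def})/L$ is at most $\delta\log(40/\delta)$ times a constant that does not depend on $\delta$. Now let $j\to\infty$. □

## 6. Non-doubling Inputs

The restriction $n=O(L)$ in Theorem 5.1(b) cannot be removed by a better algorithm. A *procedure with budget $b$* is a randomized algorithm that knows $P$, is told $n$ and $\ell$, and makes at most $b(L)$ adaptive calls. Each call returns either a fresh draw from $\mathbb P^*$ or the value of $\mathbf 1_A$ at a chosen point. The procedure then outputs a sampler $Q$, which may be any law on $\mathbb R^n$. Its computation is unrestricted.

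**Theorem 6.1.** *Suppose that $P$ is not doubling. Then there is a constant $c>0$ with the following property. Let $b(L)=\mathrm e^{o(L)}$ and $\omega(L)\to\infty$. For every procedure with budget $b$ there is a sequence of rare events with $n\le L\,\omega(L)$ such that $R_{\rm vm}/L\to0$, while the output satisfies $R(Q)\ge cL$ with probability tending to one.*

*Proof.* By reflection we may assume that (C1) fails. We build an event with an unlikely second route, which is hidden among many inputs.

*Step 1: construction.* Fix $0<\tau\in\Theta$ and put $\mu_1=\psi'(\tau)$. Choose $\mu_2\in(0,\mu_1)$ such that

$$
d(\mu_2,\tau)\le\Delta/3,\qquad\text{where }\Delta=I(\mu_1)-I(\mu_2).
$$

This is possible because, as $\mu_2\uparrow\mu_1$, we have $d(\mu_2,\tau)=o(\mu_1-\mu_2)$ and $\Delta\sim\tau(\mu_1-\mu_2)$. We shall take $c=\Delta/(8I(\mu_1))$.

Fix $\varepsilon\in(0,1/4]$ and take $s,y$ as in (6). Then

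$$
I(y)\ge sy-\psi(s)\ge\tfrac34sy\ge\tfrac38I(y).
$$

Put $z=\psi(s)/s>0$. Choose $\zeta>0$ so small that $\zeta z>\psi(-\zeta)$.

A *cell* is a group of $k$ inputs. Let $\mathrm e^{-\nu}$ be the probability that the sum of a cell is at least $ky$. We have $\nu\ge kI(y)$, and $\nu\sim kI(y)$ as $k\to\infty$. So we can fix $k$ such that

$$
\nu\ge100,\qquad k(sy-\psi(s))\ge\nu/3,\qquad k\psi(s)\le2\varepsilon\nu,\qquad k(\zeta z-\psi(-\zeta))\ge2 . \tag{10}
$$

Let $J=\lfloor \mathrm e^\nu\rfloor$ and $r=\lceil7N\Delta/(4\nu)\rceil$. The inputs consist of a block of size $N$ with average $Z$, together with an $r\times J$ array of cells with sums $Y_{ij}$. Until the last paragraph of the proof, only $N$ tends to infinity.

For $u\in\{1,\dots,J\}^r$ define

$$
\begin{aligned}
B_u&=\{\text{for all }i,j:\ Y_{ij}\ge ky\text{ if and only if }j=u_i\},\\
F_u&=\Big\{\sum_iY_{iu_i}<-rkz\Big\},\\
T&=\Big\{\frac1{rJ}\sum_{i,j}\mathrm e^{-\zeta Y_{ij}}\le2\mathrm e^{k\psi(-\zeta)}\Big\}.
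\end{aligned}
$$

Then set

$$
A^\circ=\{Z\ge\mu_1\}\cap T,\qquad H_u=\{Z\ge\mu_2\}\cap B_u,\qquad A_u=(A^\circ\setminus F_u)\cup H_u .
$$

The sets $B_u$ are disjoint. Since $(1-\mathrm e^{-\nu})^{J-1}\ge \mathrm e^{-1}$,

$$
\mathrm e^{-r(\nu+1)}\le\mathbb P(B_u)\le \mathrm e^{-r\nu}.
$$

Markov's inequality gives $\mathbb P(T)\ge1/2$ and, by (10), $\mathbb P(F_u)\le \mathrm e^{-2r}$. Hence $\mathbb P(A^\circ)=\mathrm e^{-NI(\mu_1)+o(N)}$ and

$$
\frac{\mathbb P(A_u\triangle A^\circ)}{\mathbb P(A^\circ)}\le2\mathrm e^{-2r}+\mathrm e^{-3N\Delta/4+o(N)} . \tag{11}
$$

By symmetry, $\ell=\mathbb P(A_u)$ does not depend on $u$, and $L\sim NI(\mu_1)$.

*Step 2: a good twist exists.* Twist the block by $\tau$ and the cells $(i,u_i)$ by $s$. Leave the other cells unchanged.

Outside $F_u$, the likelihood ratio of the cells is at most

$$
\mathrm e^{rk(\psi(s)+sz)}=\mathrm e^{2rk\psi(s)}\le \mathrm e^{4\varepsilon r\nu}.
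$$

By (5), the set $A^\circ\setminus F_u$ therefore contributes at most $\exp\{-2NI(\mu_1)+7\varepsilon N\Delta+O(1)\}$ to the second moment.

On $B_u$, the likelihood ratio of the cells is at most $\mathrm e^{-r\nu/3}$. So $H_u$ contributes at most

$$
\exp\{N(d(\mu_2,\tau)-2I(\mu_2))-4r\nu/3\}\le\exp\{-2NI(\mu_1)\}.
$$

Thus $\limsup_N R_{\rm vm}/L\le7\varepsilon$, uniformly in $u$.

*Step 3: the procedure cannot detect $u$.* Let $u$ be uniformly distributed, and fix a point $\mathbf x\in\mathbb R^n$. The probability that $\mathbf x\in B_u$ is at most $J^{-r}$. If $\mathbf x\in T$, then Markov's inequality and the arithmetic–geometric mean inequality bound the probability that $\mathbf x\in F_u$ by

$$
\mathrm e^{-\zeta rkz}\prod_{i=1}^r\Big(\frac1J\sum_j\mathrm e^{-\zeta Y_{ij}(\mathbf x)}\Big)\le\big(2\mathrm e^{k\psi(-\zeta)-k\zeta z}\big)^r\le \mathrm e^{-r}.
$$

So every fixed point lies in $A_u\triangle A^\circ$ with probability at most $2\mathrm e^{-r}$.

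Run the procedure with the true $n$ and $\ell$, but answer its calls as if the event were $A^\circ$. The queries and the output $Q^\circ$ of this run are independent of $u$. Couple it with the true run on $A_u$, using the same internal randomness and a maximal coupling for each draw. The total variation distance between $\mathbb P(\cdot\mid A_u)$ and $\mathbb P(\cdot\mid A^\circ)$ is at most the left side of (11).

A union bound over the calls shows that the two runs differ with probability at most $b(L)\mathrm e^{-c'N}$ for large $N$, where $c'>0$ does not depend on $N$. This tends to zero. Hence $Q=Q^\circ$ with probability tending to one.

*Step 4: a sampler chosen independently of $u$ is inefficient.* Since the $B_u$ are disjoint, $\mathbb E\,Q^\circ(B_u)\le J^{-r}\le \mathrm e^{-r(\nu-1)}$. Thus, with probability at least $1-\mathrm e^{-r}$,

$$
Q^\circ(H_u)\le \mathrm e^{-r(\nu-2)}.
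$$

The Cauchy–Schwarz inequality gives $V(Q^\circ)\ge\mathbb P(H_u)^2/Q^\circ(H_u)$. On the event just described, it follows that

$$
R(Q^\circ)\ge2N\Delta-r(\nu+4)-o(N)\ge0.18\,N\Delta-o(N).
$$

This exceeds $cL$ for large $N$.

By averaging, for each $N$ there is a fixed $u$ such that, on the event $A_u$, the output satisfies $R(Q)\ge cL$ with probability $1-o(1)$. For fixed $\varepsilon$ the ratio $n/L=(N+rJk)/L$ is bounded, so $n\le L\omega(L)$ for large $N$. Finally let $\varepsilon\downarrow0$, choosing $N$ large enough for each $\varepsilon$. □

Taking $M=n$ in Theorem 5.1(a) and $\omega(L)=L$ in Theorem 6.1 gives an exact criterion.

**Corollary 6.1.** *Some procedure with budget $\mathrm e^{o(L)}$ inherits optimality on all sequences of rare events with $n\le L^2$ if and only if $P$ is doubling. In that case defensive CE is such a procedure.*

Theorem 6.1 also applies to any version of VM that estimates its objective from such draws and queries. On the events constructed above, an asymptotically optimal twist exists, but a subexponential amount of data does not reveal it.

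## 7. Normal Inputs

For standard normal inputs a twist is a shift of the mean, and (8) has a sharp form.

**Proposition 7.1.** *Let $P$ be standard normal. For every $n$ and every event with $0<\ell<1$,*

$$
R_{\rm ce}\le8\sqrt{L\,R_{\rm vm}}-4R_{\rm vm}.
$$

*For each $\rho\in(0,1)$ there is a sequence of rare events with $n=1$ such that $R_{\rm vm}/L\to\rho^2$ and $R_{\rm ce}/L\to8\rho-4\rho^2$.*

*Proof.* Write $\mathbb P_{\mathbf v}$ for the law shifted by $\mathbf v$. Then $V(\mathbf v)=\mathrm e^{|\mathbf v|^2}\mathbb P_{-\mathbf v}(A)$. For $0<\eta<1$, Hölder's inequality gives

$$
\mathbb P_{\mathbf w}(A)\le\mathbb P_{\mathbf v}(A)^{1-\eta}\exp\{(1-\eta)|\mathbf w-\mathbf v|^2/(2\eta)\}.
$$

Optimizing over $\eta$ yields the familiar fact that $\mathbf v\mapsto\sqrt{-2\log\mathbb P_{\mathbf v}(A)}$ is 1-Lipschitz.

The function $R$ is continuous, and it is coercive by Lemma 2.1. Let $\mathbf v$ minimize it, and put $\rho=\sqrt{R_{\rm vm}/L}\le1$. Let $a$, $b$ and $\sigma$ be the lengths of $\mathbf m$, $\mathbf v$ and $\mathbf v-\mathbf m$, each divided by $\sqrt{2L}$.

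The inequalities $I(\mathbf m)\le L$ and $K(\mathbf v)\le R(\mathbf v)$ read $a\le1$ and $a^2-\sigma^2\ge1-\rho^2$. Hence $\sigma\le\rho$ and $a+\sigma\le1+\rho$, and therefore $b\ge a-\sigma\ge1-\rho$. It follows that

$$
-L^{-1}\log\mathbb P_{-\mathbf v}(A)=2b^2+2-\rho^2\ge(2-\rho)^2 .
$$

The Lipschitz property gives $-L^{-1}\log\mathbb P_{-\mathbf m}(A)\ge(2-2\rho)^2$. Thus

$$
R_{\rm ce}/L\le2+2a^2-(2-2\rho)^2\le8\rho-4\rho^2 .
$$

For sharpness, fix $\rho\in(0,1)$ and take $A=\{X_1\ge\gamma\}\cup\{X_1\le-(3-2\rho)\gamma\}$. Then $L\sim\gamma^2/2$ and $m\sim\gamma$. If $v/\gamma\to b\in[0,1]$, then

$$
R(v)/L\to\max\{(1-b)^2,\ 2+2b^2-(3-2\rho-b)^2\}.
$$

The limit is $8\rho-4\rho^2$ at $b=1$ and $\rho^2$ at $b=1-\rho$. The inequality already proved then forces $R_{\rm vm}/L\to\rho^2$. □

The sample size in Theorem 4.1(c) cannot be lowered in general. For normal inputs and $A=\{X_1\ge\gamma\}\subset\mathbb R^n$, we have $R(\widehat{\mathbf m})\ge\sum_{i\ge2}\widehat m_i^2$. This sum is a chi-square variable with $n-1$ degrees of freedom, divided by $M$. When $n\to\infty$, asymptotic optimality therefore requires $ML/n\to\infty$.

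## 8. Concluding Remarks and Future Research

For iid inputs twisted one by one, the cumulant function decides whether moment matching can replace variance minimization on every event. Uniform convexity is exactly what the CE method needs. Doubling is exactly what any method with a subexponential budget needs, and under that condition a defensive CE sampler is enough.

Several questions remain. Our comparisons are on the logarithmic scale, and we do not know which input laws allow CE to inherit bounded relative error. The estimation results assume independent draws from the zero-variance distribution, so they do not cover the multi-level algorithm or Markov chain sampling. The events in Theorem 6.1 are not monotone, and it would be useful to know how much monotonicity helps a procedure that can query the event. Finally, families with several parameters per input lie outside our setting. There, fitting a normal variance by CE is known to cause difficulties of its own [17].
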